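\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{AdaGAN with Maximum Likelihood: Collapse to a Single Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGAN \cite{adagan} builds a mixture by training each new generator on an optimally
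reweighted version of the data. It converges to the data distribution under a weak
learnability condition. We show that this condition cannot be replaced by exact training,
even when the data are a mixture of two base models. Suppose that the components have equal
weights and are fitted by maximum likelihood in a log-convex family, for instance an
exponential family. We prove that every reweighted problem is then at least as hard as the
original one. On a finite space, for \emph{every} data distribution, the mixture converges
to a \emph{single} base model, namely the best envelope for rejection sampling. This limit
never has a higher likelihood than the first component. With Gaussian generators and any
data density dominated by a multiple of a Gaussian, the algorithm is consistent only if the
data are themselves Gaussian. On well separated, equally weighted Gaussian modes it converges
to one wide Gaussian, which describes the smallest ellipsoid around the modes.
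\end{abstract}

\section{Introduction}

Suppose that our data form ten small clusters in the plane, and that the only model we know
how to train is a single Gaussian. The first fit is a wide cloud, and almost all of its
samples fall between the clusters. Boosting suggests a remedy: raise the weights of the points
that the model produces too rarely, fit another Gaussian, add it to a mixture, and repeat.
One expects the new components to pick up the clusters one after another. Ten well chosen
reweightings would indeed recover the data exactly.

AdaGAN, due to Tolstikhin, Gelly, Bousquet, Simon-Gabriel and Sch\"olkopf \cite{adagan},
makes this idea precise. Its reweighted distribution is the best possible next component,
for all $f$-divergences at once. The method is proposed for use with any base generator, and
single Gaussians on clustered data are among the cases that its authors mention. Its
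guarantees, however, assume that every reweighted problem is solved with an error smaller than
the current error of the mixture. It is natural to ask whether this assumption can be dropped
when the base generator is trained to global optimality and its mixtures can represent the data.

We show that it cannot, and we determine what the algorithm computes instead. In the example
above, no component ever settles on a cluster. The components converge to one another, and the
mixture converges to a single Gaussian shaped like the smallest ellipse that contains the
clusters. This does not depend on a symmetry of the data or on a poor start. It comes from a
monotonicity property that holds for all data distributions and all log-convex families.

\subsection{Boosting via Weighted Maximum Likelihood}

Let $P$ be the data distribution and $\G$ the family of base models.
Algorithm~\ref{alg} is AdaGAN with a maximum likelihood generator. As in the analysis of
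\cite{adagan}, we work with exact density ratios, which amounts to an optimal discriminator.
The algorithm therefore suffers from no estimation or optimization error.

\begin{algorithm}[h]
\caption{AdaGAN \cite{adagan} with a maximum likelihood generator.}
\label{alg}
\begin{algorithmic}
\REQUIRE Data distribution $P$, family $\G$, mixture weights $\beta_1=1$ and
$\beta_t\in(0,1)$ for $t\ge2$.
\FOR{$t=1,2,\dots$}
\STATE Reweight: $dR_t=\beta_t^{-1}\bigl(\lambda_t\,dP-(1-\beta_t)\,dM_{t-1}\bigr)_+$,
with $\lambda_t$ such that $R_t$ has mass one. Thus $R_1=P$.
\STATE Train: $Q_t$ minimizes $\KL{R_t}{Q}$ over $Q\in\G$, in the sense of Lemma~\ref{le:proj}.
\STATE Mix: $M_t=(1-\beta_t)M_{t-1}+\beta_tQ_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The schedule favored in \cite{adagan} is $\beta_t=1/t$, which weights all components equally.
We call a base model the \emph{envelope} of $P$ if it minimizes $\sup dP/dQ$, the expected
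number of draws needed to sample $P$ from $Q$ by rejection. For $\beta_t=1/t$ and log-convex
$\G$ we prove the following.
\begin{itemize}
\item On any space, the best training error at step $t$ exceeds the one at step $1$ by at least
$\KL{R_t}{P}$ (Theorem~\ref{th:mono}). Reweighting never makes the task of the generator easier.
\item On a finite space, both $Q_t$ and $M_t$ converge to the envelope. This extends to all slowly
varying schedules with $\beta_t\to0$ and $\sum_t\beta_t=\infty$, and holds approximately for
small constant $\beta$ (Theorem~\ref{th:finite}).
\item For Gaussian generators, and for compact families on compact spaces, $M_t$ converges to
$P$ only if the first component already equals $P$ (Theorem~\ref{th:incons}).
\item For Gaussian generators and well separated Gaussian modes, $Q_t$ and $M_t$ again converge
to the envelope (Theorem~\ref{th:gauss}).
\end{itemize}
Boosting can thus destroy a good model. In Section~\ref{sec:cube} the first component is within
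$1/d$ of the data in total variation, while after $d^3$ steps the mixture is at distance $1-O(1/d)$.

\subsection{Related Work}

Li and Barron \cite{libarron} choose each new component to maximize the likelihood of the whole
mixture. Under a bound on density ratios they approach the best mixture at rate $O(1/t)$, with no
weak learnability assumption. Rosset and Segal \cite{rosset} use a linearization of the same
objective. AdaGAN first optimizes over all distributions and then projects the optimum onto $\G$.
Our results show that the guarantee of \cite{libarron} does not survive this change.

The assumption made in \cite{adagan} has been questioned before. Cranko and Nock \cite{cranko}
regard it as very strong, and work instead with weak discriminators and the multiplicative
models of Grover and Ermon \cite{grover}. Zhong et al.\ \cite{zhong} argue from experiments that it
is not always met, and design different weights with a pointwise coverage guarantee. These papers
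do not describe the limit of AdaGAN when the assumption fails. The closest negative results that we
know are those of Campbell and Li \cite{campbell}. They give particular univariate targets on which
a different algorithm, entropy-regularized variational boosting, degenerates or stalls. Our results
cover whole classes of models and data, and identify the limit.

Our tools have three sources. Projections onto log-convex families and their Pythagorean inequality
are due to Csisz\'ar and Mat\'u\v{s} \cite{csiszar}. The optimality criterion for the envelope is a
version of the equivalence theorem of Kiefer and Wolfowitz \cite{kw}; see \cite{todd} for its relation
to enclosing ellipsoids. The treatment of general schedules adapts a standard argument for perturbed
systems whose Lyapunov function has few critical values \cite{benaim}.

For Gaussians, our Lyapunov function is the $D$-optimal design criterion plus a linear term.
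The multiplicative design algorithms of Titterington and others are known to be monotone for that
criterion; see Yu \cite{yu}. The AdaGAN update is of another kind. It is additive and truncated, and
it depends on all earlier components. It resembles dual averaging \cite{nesterov}, but accumulates
the \emph{exponentials} of the gradients, with unit step size. To our knowledge its monotonicity is new.

\bigskip
Section~\ref{sec:theory} proves the monotonicity property. Section~\ref{sec:conv} draws the
consequences for the limit of the algorithm, and Section~\ref{sec:toy} solves two toy problems.
The longer proofs are in Appendix~\ref{app}.

\section{Maximizing Likelihood on Reweighted Data}
\label{sec:theory}

\subsection{Preliminaries and notations}

Unless stated otherwise, distributions on the data space $\X$ have densities with respect to a
$\sigma$-finite measure $\mu$. The densities of $P$ and $Q$ are $p$ and $q$, and $\|\cdot\|$ is the
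$L^1$ distance, which is twice the total variation distance. On $\{p>0\}$ we put $g_Q:=q/p$, so that
$\int g_Q\,dP\le1$. A \emph{reweighting} is a distribution $R$ with a bounded density $r=dR/dP$.
For Algorithm~\ref{alg} we write
\[
g_t:=g_{Q_t},\qquad m_t:=g_{M_t},\qquad
z_t:=\frac{\lambda_t-(1-\beta_t)m_{t-1}}{\beta_t},\qquad r_t:=\frac{dR_t}{dP}=(z_t)_+ ,
\]
with $z_1=1$. Since $\int z_t\,dP\le1$, we have $\lambda_t\le1$.

\paragraph{Log-Convex Families}
We assume throughout that the members of $\G$ have positive densities, that $\KL{P}{Q}<\infty$ for
each $Q\in\G$, and that $\G$ is \emph{log-convex}: if $Q,Q'\in\G$ and $s\in(0,1)$, then the
distribution with density proportional to $q^s(q')^{1-s}$ is in $\G$. We write $\Gb$ for the
$L^1$ closure of $\G$, and count its members as base models.

Every exponential family with a convex set of natural parameters is log-convex. This includes
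Gaussians, product distributions, and Markov random fields on a fixed graph without hidden variables.
So is the family of densities proportional to $e^{u}$, where $u$ ranges over any convex set of
bounded functions. The family need not be finite dimensional.

\paragraph{Maximum Likelihood Fits}
Let $\KL{R}{\G}:=\inf_{Q\in\G}\KL{R}{Q}$. This is finite for every reweighting $R$, because
$\log g_Q\in L^1(P)$. The next lemma defines the fit even if the infimum is not attained.

\begin{lemma}[Csisz\'ar and Mat\'u\v{s} \cite{csiszar}]\label{le:proj}
For every reweighting $R$ there is a unique $Q_R\in\Gb$ such that
\[
\KL{R}{Q}\ge\KL{R}{\G}+\KL{Q_R}{Q}\qquad\text{for all }Q\in\G .
\]
It satisfies $\KL{R}{Q_R}\le\KL{R}{\G}$, and it equals the minimizer in $\G$ whenever there is one.
\end{lemma}
\begin{proof}
We recall the short argument in Appendix~\ref{app:proj}.
\end{proof}

In Algorithm~\ref{alg} we take $Q_t=Q_{R_t}$. Our Lyapunov function will be
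\[
\Phi(R):=\sup_{Q\in\G}\int\log g_Q\,dR=\KL{R}{P}-\KL{R}{\G}.
\]
It measures by how much the best base model beats $P$ itself in predicting samples from $R$.
Lemma~\ref{le:proj} states that
\begin{equation}\label{eq:pyth}
\Phi(R)-\int\log g_Q\,dR\ \ge\ \KL{Q_R}{Q}\qquad\text{for all }Q\in\G .
\end{equation}

\paragraph{Envelopes}
Let $c(Q):=\essinf_P g_Q$, the largest $c$ for which $Q\ge cP$. If $c$ has a unique maximizer
over $\Gb$, we call it the \emph{envelope} of $P$ and denote it by $Q^\infty$. It is the projection of
$P$ onto $\Gb$ in the R\'enyi divergence of order infinity.

\subsection{A Single Reweighting Step}

Let $\beta_t=1/t$, and put $\ell_t:=t\lambda_t\le t$ and $S_t:=g_1+\dots+g_t$. Then
\begin{equation}\label{eq:rec}
z_t=\ell_t-S_{t-1},\qquad z_{t+1}=z_t-g_t+\delta_t,\qquad \delta_t:=\ell_{t+1}-\ell_t .
\end{equation}
The key observation concerns the signed measure $Q_t+R_{t+1}-R_t$. It turns out to be a probability
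distribution, whose ratio to $P$ is obtained by moving $g_t$ towards the constant $\delta_t$ at
every point.

\begin{lemma}\label{le:step}
Let $z$ be a real function, bounded above, such that $r:=z_+$ is the density of a reweighting $R$.
Let $g:=g_{Q_R}$. There is a unique $\delta$ for which $r':=(z-g+\delta)_+$ is the density of a
reweighting $R'$, and $\delta>0$. The function $n:=g+r'-r$ lies between $g$ and $\delta$ at every
point, and
\begin{equation}\label{eq:n}
n=\max(g-r,\delta)\qquad\text{on }\{r>0\}.
\end{equation}
Moreover, with $H:=\int(\sqrt g-\sqrt n)^2\,dP$,
\begin{equation}\label{eq:step}
\Phi(R')\le\Phi(R)-H\qquad\text{and}\qquad\|R'-R\|\le2\sqrt H .
\end{equation}
\end{lemma}

\begin{proof}
The map $\delta\mapsto\int(z-g+\delta)_+\,dP$ is continuous, unbounded, and strictly increasing where it
is positive. Since $\KL{R}{Q_R}<\infty$, we have $g>0$ almost everywhere on $\{r>0\}$, so the value of
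the map at $0$ is below $1$. This proves the claim about $\delta$.

Where $z>0$ we have $z=r$, hence $n=g-r+(r-g+\delta)_+=\max(g-r,\delta)$. Where $z\le0$ we have
$n=\max(g,z+\delta)$. In both cases $n$ lies between $g$ and $\delta$. In particular $n\ge0$. The
difference $n-g=r'-r$ is bounded and has mean zero under $P$. So there is a probability distribution
$N$ that has density $np$ on $\{p>0\}$ and agrees with $Q_R$ elsewhere.

Fix $Q\in\G$. By \eqref{eq:pyth}, $\KL{Q_R}{Q}$ is finite and
\begin{align*}
\int\log g_Q\,dR'
&=\int\log g_Q\,dR+\int(n-g)\log g_Q\,dP\\
&\le\Phi(R)-\KL{Q_R}{Q}+\int(n-g)\log g_Q\,dP\\
&=\Phi(R)-\KL{N}{Q}-\int(g\log g-n\log n)\,dP .
\end{align*}
The last equality holds because $N$ and $Q_R$ agree outside $\{p>0\}$. All the integrals are finite,
since $n-g$ is bounded and $g,\log g_Q\in L^1(P)$. Using $\int(g-n)\,dP=0$, we can write
\[
\int(g\log g-n\log n)\,dP
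=\int\Bigl(g\log\frac gn-g+n\Bigr)dP+\int(g-n)\log\frac n\delta\,dP .
\]
(If $n=0$ then $g=0$, and both integrands are read as $0$.) The second integrand is nonnegative
because $n$ lies between $g$ and $\delta$. The first is at least $(\sqrt g-\sqrt n)^2$, by the inequality
$\log u\ge1-1/u$ at $u=\sqrt{g/n}$. Dropping $\KL{N}{Q}\ge0$ and taking the supremum over $Q$ gives
the first part of \eqref{eq:step}. The second part follows from the Cauchy--Schwarz inequality,
as $\|R'-R\|=\int|n-g|\,dP$ and $\int(\sqrt g+\sqrt n)^2\,dP\le4$.
\end{proof}

From now on $H_t$ is the quantity $H$ of Lemma~\ref{le:step} for $z=z_t$.

\subsection{Failure of Weak Learnability}

\begin{theorem}\label{th:mono}
Let $\beta_t=1/t$. Then $\Phi(R_{t+1})\le\Phi(R_t)-H_t$ for all $t$. Consequently,
\begin{equation}\label{eq:harder}
\KL{R_t}{\G}\ \ge\ \KL{P}{\G}+\KL{R_t}{P},
\end{equation}
and for every $Q\in\G$,
\begin{equation}\label{eq:confine}
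\KL{Q_t}{Q}+\sum_{s<t}H_s\ \le\ \log\frac1{c(Q)}-\KL{P}{\G}.
\end{equation}
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{le:step} applied to \eqref{eq:rec}. Since $R_1=P$, it gives
$\Phi(R_t)\le-\KL{P}{\G}-\sum_{s<t}H_s$, which implies \eqref{eq:harder}. By \eqref{eq:pyth} we also
have $\Phi(R_t)\ge\log c(Q)+\KL{Q_t}{Q}$, and \eqref{eq:confine} follows.
\end{proof}

The weak learnability conditions of \cite[Corollaries 2 and 3]{adagan} ask the generator to fit its target
with an error of at most $\gamma$ times the current error of the mixture, and they guarantee progress only
for $\gamma<1$. For the Kullback--Leibler divergence and the target that AdaGAN uses, this requirement reads
\begin{equation}\label{eq:weak}
\KL{R_t}{Q}\le\gamma\,\KL{P}{M_{t-1}} .
\end{equation}

\begin{corollary}
Let $\beta_t=1/t$, $\KL{P}{\G}>0$ and $\gamma<1$. No $Q\in\G$ satisfies \eqref{eq:weak} at $t=2$, or at any
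later step at which $M_{t-1}$ is at least as close to $P$, in Kullback--Leibler divergence, as every model in $\G$.
\end{corollary}
\begin{proof}
At such a step \eqref{eq:harder} gives $\KL{R_t}{Q}\ge\KL{P}{\G}>\gamma\,\KL{P}{M_{t-1}}$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:confine} shows that the components cannot specialize. They all stay in one
Kullback--Leibler ball, whose radius is the gap between a worst-case and an average log-likelihood ratio.
Both ratios can be very large while their gap stays bounded, as we will see in Section~\ref{sec:gauss}.
\end{remark}

\section{Convergence Analysis}
\label{sec:conv}

Monotonicity alone does not identify the limit. The function $\Phi$ can stop decreasing for a long time,
with $R_t$ stuck on a subset of the data. We will recognize the envelope by the following criterion,
which we use only for finite spaces and for continuous densities.

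\begin{lemma}\label{le:cert}
Let $Y\subseteq\{p>0\}$ and $Q\in\Gb$. Suppose that $g_Q$ has a positive minimum over $Y$, and that some
distribution $R$, possibly without a density, is concentrated on the minimizers and satisfies
\begin{equation}\label{eq:cert}
\int\log\frac{g_Q}{g_{Q'}}\,dR\ \ge\ \KL{Q}{Q'}\qquad\text{for all }Q'\in\Gb .
\end{equation}
Then $Q$ is the unique maximizer of $\inf_Yg_{Q'}$ over $Q'\in\Gb$. In particular $Q$ is determined by $Y$,
and we write $Q=Q^Y$.
\end{lemma}
\begin{proof}
We have $\log\inf_Yg_{Q'}\le\int\log g_{Q'}\,dR\le\log\min_Yg_Q-\KL{Q}{Q'}$.
\end{proof}

\subsection{Finite Data Spaces}

The next theorem makes no assumption on $P$, which may for instance be the empirical distribution of a
training set of binary images.

\begin{theorem}\label{th:finite}
Let $\X$ be finite. Then $P$ has an envelope $Q^\infty$, and for every $\eta>0$ there is
$\omega=\omega(\eta,P,\G)>0$ with the following property. If $\sum_t\beta_t=\infty$, and if
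$\beta_t\le\omega$ and $|\beta_t/\beta_{t+1}-1|\le\omega$ for all large $t$, then
\[
\limsup_{t\to\infty}\|Q_t-Q^\infty\|\le\eta\qquad\text{and}\qquad
\limsup_{t\to\infty}\|M_t-Q^\infty\|\le\eta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{corollary}\label{co:finite}
Let $\X$ be finite, and suppose that $\beta_t\to0$, $\beta_t/\beta_{t+1}\to1$ and $\sum_t\beta_t=\infty$,
as is the case for $\beta_t=1/t$. Then $Q_t\to Q^\infty$ and $M_t\to Q^\infty$. Moreover,
\[
\lim_{t\to\infty}\KL{P}{M_t}\ \ge\ \KL{P}{Q_1}+\KL{Q_1}{Q^\infty},
\]
and $M_t\to P$ if and only if $P\in\Gb$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:finite} applies for every $\eta$. The inequality is Lemma~\ref{le:proj} for $R=P$, which on a
finite space extends to $Q\in\Gb$ by taking limits. If $P\in\Gb$ then $Q^\infty=P$, since $c(P)=1$.
\end{proof}

\begin{remark}
For any constant $\beta$, small or not, $M_t\to P$ forces
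$Q_t=(M_t-(1-\beta)M_{t-1})/\beta\to P$, and hence $P\in\Gb$. A proper mixture could therefore only be recovered with
vanishing weights, and Corollary~\ref{co:finite} rules this out for slowly varying ones with $\sum_t\beta_t=\infty$.
\end{remark}

\subsection{Continuous Data Spaces}

On a continuous space the support of $R_t$ may shrink to a null set, so that each step decreases $\Phi$
by very little. The total decrease is still enough to rule out consistency.

\begin{theorem}\label{th:incons}
Let $\beta_t=1/t$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\G$ is the family of nondegenerate Gaussians on $\RR^d$, and $c(Q^\circ)>0$ for some $Q^\circ\in\G$;
\item[(b)] $\X$ is a compact metric space, $P$ has full support and a positive density, and
$\{\log g_Q:Q\in\G\}$ is a compact subset of $C(\X)$.
\end{enumerate}
Then $M_t$ converges weakly to $P$ if and only if $P\in\G$.
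\end{theorem}
\begin{proof}
See Appendix~\ref{app:incons}.
\end{proof}

\begin{remark}
Case (a) covers all finite mixtures of nondegenerate Gaussians, with no separation condition, and all bounded
densities with compact support. Each of these can be approximated arbitrarily well by mixtures of base models.
\end{remark}

\section{Toy Datasets}
\label{sec:toy}

\subsection{Separated Gaussian modes}
\label{sec:gauss}

The toy data of \cite{adagan} consist of isolated isotropic Gaussians with a common variance. Accordingly, let
\[
P=\sum_{i=1}^k\pi_i\,\N(a_i,\sigma^2I),
\]
where $\pi_i>0$ and the centers $a_i$ are distinct and affinely span $\RR^d$. Each mode is itself a reweighting of $P$,
so $k$ calls to a Gaussian generator would suffice to recover $P$.

\begin{theorem}\label{th:gauss}
Let $\G$ be the family of nondegenerate Gaussians and let $\beta_t=1/t$. There are $\sigma_0>0$ and $C<\infty$, depending
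only on the centers and their weights, such that the following holds for $\sigma\le\sigma_0$.
\begin{enumerate}
\item[(i)] Every mixture $M$ of the components $Q_1,Q_2,\dots$ has density at most $C$ and satisfies
$\KL{P}{M}\ge d\log(1/\sigma)-C$.
\item[(ii)] $P$ has an envelope $Q^\infty\in\G$, and both $Q_t$ and $M_t$ converge to it in $L^1$.
\item[(iii)] If $\pi_i=1/k$ for all $i$, then $Q^\infty\to\N(b,\Sigma)$ as $\sigma\to0$, where
$\{x:(x-b)^\top\Sigma^{-1}(x-b)\le d\}$ is the ellipsoid of least volume that contains the centers.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\begin{remark}
By (i), neither early stopping nor refitting the mixture weights repairs the model. As $\sigma\to0$, the total
variation distance from $P$ to every such mixture tends to $1$, uniformly over the mixtures.
\end{remark}

\subsection{Two binary strings}
\label{sec:cube}

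The collapse can be fast, and it can start from an almost perfect model. Let $\X=\{0,1\}^d$ with $d\ge5$, and let $\G$
consist of the positive product distributions. Let $P$ give mass $\eta=d^{-2}$ to the string of ones and $1-\eta$ to the
string of zeros. Then $P$ is a mixture of two base models. The first fit is $\mathrm{Bernoulli}(\eta)^{\otimes d}$, whose
total variation distance from $P$ is at most $1-(1-\eta)^d\le1/d$.

Take $\beta_t=1/t$, and let $w_t$ be the mass that $R_t$ gives to the string of ones. Then
$Q_t=\mathrm{Bernoulli}(w_t)^{\otimes d}$. As long as both strings have positive weight, \eqref{eq:rec} gives
\[
w_{t+1}=F(w_t),\qquad F(w):=w+\eta(1-w)^d-(1-\eta)w^d .
\]
On $[0,1/2]$ we have $F'\ge1-d\eta-d2^{1-d}>0$, and also $F(0)>0$ and $F(1/2)<1/2$. By induction the recursion holds for
all $t$, with $w_t\in(0,1/2)$. It can be rewritten as $\eta\,Q_t(\supp P)=w_{t+1}-w_t+w_t^d$. Summing over $t\le T$ yields
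\[
M_T(\supp P)\le\frac{d^2}{2T}+\frac{d^2}{2^d}.
\]
After $T=d^3$ steps, only a fraction $O(1/d)$ of the generated strings belong to the support of the data.

\section{Conclusion}

With a maximum likelihood generator from a log-convex family, AdaGAN descends a convex function of the data weights.
On finite spaces and on separated Gaussian modes, it ends by computing the best single envelope of the data. Its
convergence guarantees therefore cannot be extended from weak learnability to exact training, however expressive the
mixtures of base models are.

Our results concern likelihood training and log-convex families. They do not apply to GANs, and they do not conflict with
the conditional theorems or the experiments of \cite{adagan}. They do show that the success of those experiments must rest
on some property of the generator beyond fitting its target as well as its family allows. Two questions remain open.
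On general continuous spaces we have not identified the limit, and we do not know whether it is always the envelope.
We also do not know whether a rapidly varying schedule $\beta_t$ can restore consistency.

\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Lemma \ref{le:proj}}
\label{app:proj}

For $s\in(0,1)$ let $Z_s(Q',Q):=\int(q')^{1-s}q^s\,d\mu$. For $Q,Q'\in\G$, log-convexity gives
\[
\KL{R}{\G}\le(1-s)\,\KL{R}{Q'}+s\,\KL{R}{Q}+\log Z_s(Q',Q).
\]
With $s=1/2$, this shows that a minimizing sequence is Cauchy in Hellinger distance. Let $Q_R$ be its limit, with density $q_R$.
By H\"older's inequality, $Z_s(\cdot,Q)$ is continuous in $L^1$. Letting $Q'$ run along the sequence, we obtain
\[
\KL{R}{Q}-\KL{R}{\G}\ge-\frac1s\log Z_s(Q_R,Q)\ge\int\frac{1-(q/q_R)^s}{s}\,dQ_R .
\]
As $s\downarrow0$, the right-hand side increases to $\KL{Q_R}{Q}$ by monotone convergence. By Pinsker's inequality, any
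distribution satisfying the inequality of the lemma is the limit of every minimizing sequence. This gives uniqueness and
the claim about minimizers. Finally, $\KL{R}{Q_R}\le\KL{R}{\G}$ by lower semicontinuity. \qed

\subsection{Proof of Theorem \ref{th:finite}}
\label{app:finite}

Let $\Delta$ be the simplex of distributions on $\supp P$, and let $p_{\min}$ be the smallest positive mass of $P$.
On a finite space, $Q\mapsto\int\log g_Q\,dR$ is continuous with values in $[-\infty,\infty)$. Hence
$\Phi(R)=\int\log g_{Q_R}\,dR$, and \eqref{eq:pyth} extends to $Q\in\Gb$. So every pair $(Q_R,R)$ satisfies \eqref{eq:cert}.

Call $R\in\Delta$ \emph{stationary} if $g_{Q_R}$ is constant on $\supp R$, and let $\E$ be the set of stationary points.
It contains the point masses. If $R\in\E$ has support $Y$, then Lemma~\ref{le:cert} gives $Q_R=Q^Y$ and
$\Phi(R)=\log\min_Yg_{Q^Y}$. Therefore the set $\{Q_R:R\in\E\}$ of \emph{stationary fits} and the set $V:=\Phi(\E)$ are finite.

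\begin{lemma}\label{le:cont}
The maps $\Phi$ and $R\mapsto Q_R$ are continuous on $\Delta$. Moreover, for every $\xi>0$ there is $h>0$ such that, in
Lemma~\ref{le:step}, $H\le h$ implies $\dist(R,\E)<\xi$.
\end{lemma}
\begin{proof}
As a supremum of linear functions, $\Phi$ is convex and lower semicontinuous. If $R_j\to R$, we can write
$R_j=(1-s_j)R+s_jR_j'$ with $s_j\to0$ and $R_j'\in\Delta$. Then
$\Phi(R_j)\le(1-s_j)\Phi(R)+s_j\log(1/p_{\min})$, so $\Phi$ is continuous.

Given $R$ and $\xi>0$, choose $Q\in\G$ with $\Phi(R)-\int\log g_Q\,dR<\xi$. The same inequality holds for all $R'$ near $R$.
Then \eqref{eq:pyth} and Pinsker's inequality give $\|Q_R-Q_{R'}\|\le2\sqrt{2\xi}$.

If the last claim fails, there are instances of Lemma~\ref{le:step}, indexed by $j$, with $H_j\to0$ and $R_j\to R\notin\E$.
Let $x\in\supp R$. Then $r_j(x)$ has a positive limit, $g_j(x)\to g_{Q_R}(x)$, and $n_j(x)-g_j(x)\to0$. By \eqref{eq:n},
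$n_j(x)=\delta_j$ for large $j$. So $g_{Q_R}(x)=\lim_j\delta_j$ does not depend on $x$, and $R\in\E$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
We assume $\omega\le1/4$, and consider only times from which the two conditions on $\beta_t$ hold.

\emph{Step 1: comparison with equal weights.}
Apply Lemma~\ref{le:step} to $z_t$, and let $z':=z_t-g_t+\delta$ and $R'$ be the result. Since
$m_t=\lambda_t-\beta_t(z_t-g_t)$, we have
\[
z_{t+1}=\kappa z'+\text{const},\qquad \kappa:=\frac{\beta_t(1-\beta_{t+1})}{\beta_{t+1}},\qquad|\kappa-1|\le2\omega .
\]
The function $(\kappa z')_+$ has integral $\kappa$, and its distance from $z'_+$ in $L^1(P)$ is $|\kappa-1|$. Adding the constant
moves $(\kappa z')_+$ in the same direction at all points and brings its integral to $1$. Hence
$\|R_{t+1}-R'\|\le2|\kappa-1|\le4\omega$. Let $\omega'$ be the modulus of continuity of $\Phi$ at $4\omega$, which tends to
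$0$ with $\omega$. By \eqref{eq:step},
\begin{equation}\label{eq:pert}
\Phi(R_{t+1})\le\Phi(R_t)-H_t+\omega',\qquad\|R_{t+1}-R_t\|\le2\sqrt{H_t}+4\omega .
\end{equation}

\emph{Step 2: $H_t$ is eventually small.}
Fix $\zeta>0$ such that distinct points of $V$ are more than $3\zeta$ apart. By Lemma~\ref{le:cont}, there is $h>0$ such that
$H_t\ge h$ whenever $\dist(\Phi(R_t),V)\ge\zeta$. Take $\omega$ so small that $\omega'\le\min(\zeta,h/2)$. Then $\Phi(R_t)$ never
increases by more than $\zeta$ in a step, and it decreases by at least $h/2$ when it is at distance at least $\zeta$ from $V$.
It follows that, for each $v\in V$, the sequence cannot leave $(-\infty,v-\zeta]$ or $(-\infty,v+2\zeta]$ after entering it.
Since $\Phi$ is bounded, there is $v\in V$ with $|\Phi(R_t)-v|<\zeta$ infinitely often. So
$\Phi(R_t)\in(v-\zeta,v+2\zeta]$ for all large $t$, and \eqref{eq:pert} gives $H_t\le4\zeta$ for all large $t$.

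\emph{Step 3: the components stay near one stationary fit.}
Fix $\xi\in(0,\eta/2]$ such that distinct stationary fits are more than $3\xi$ apart. Take $\zeta$, and then $\omega$, small enough.
By Step~2, Lemma~\ref{le:cont} and \eqref{eq:pert}, for all large $t$ there is $\hat R_t\in\E$ with
\[
\|R_t-\hat R_t\|<1,\qquad\|Q_t-Q_{\hat R_t}\|\le\xi,\qquad\|Q_{t+1}-Q_t\|\le\xi .
\]
Thus $Q_{\hat R_t}$ is eventually equal to a fixed $\hat Q$. Since $\sum_t\beta_t=\infty$, the weight of the early components
in $M_t$ tends to zero, and $\|M_t-\hat Q\|\le2\xi$ for large $t$.

\emph{Step 4: this fit is the envelope.}
Let $t$ be large. The supports of $R_t$ and $\hat R_t$ share a point $x$. For every $y\in\supp P$ we have
$z_t(y)-z_t(x)\le r_t(y)\le1/p_{\min}$, and therefore $m_{t-1}(x)-m_{t-1}(y)\le2\omega/p_{\min}$. By Step~3,
\[
g_{\hat Q}(x)-g_{\hat Q}(y)\le(4\xi+2\omega)/p_{\min}.
\]
There are only finitely many differences $g_Q(x)-g_Q(y)$ with $Q$ a stationary fit. We may choose $\xi$ and $\omega$ in advance so
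that the right-hand side is below all the positive ones. Then $x$ minimizes $g_{\hat Q}$ over $\supp P$, and by stationarity so does
every point of $\supp\hat R_t$. By Lemma~\ref{le:cert}, $\hat Q$ is the envelope. Since the schedule $\beta_t=1/t$ meets the
hypotheses, this also shows that the envelope exists.
\end{proof}

\subsection{Proof of Theorem \ref{th:incons}}
\label{app:incons}

We first show that the normalizing constants $\lambda_t$ cannot converge to $1$ unless $\KL{P}{\G}=0$.

\begin{lemma}\label{le:level}
Let $\beta_t=1/t$. Suppose that $c(Q^\circ)>0$ for some $Q^\circ\in\G$, that $Q_t\in\G$ for all $t$, and that
$\sup_t\int g_t^{-s}\,dP<\infty$ for some $s>0$. Then $\liminf_t\lambda_t\le e^{-\KL{P}{\G}}$.
\end{lemma}
\begin{proof}
Write $\kappa:=\KL{P}{\G}$, and suppose that $\liminf_t\lambda_t>e^{-\kappa+2b}$ for some $b>0$. Note that $2b<\kappa$, as
$\lambda_t\le1$. There is an integer $A\ge2$ such that, for all large $T$,
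\[
\sum_{T\le t<AT}\delta_t\ \ge\ \ell_{AT}-T\ \ge\ ATe^{-\kappa+2b}+T .
\]
Call $t$ \emph{fast} if $\delta_t\ge e^{-\kappa+2b}$. The fast times contribute at least $T$ to this sum.

Let $B_t:=\{r_t>0,\ g_t\le e^{-\kappa+b}\}$. Since $Q_t\in\G$, Theorem~\ref{th:mono} gives
$\int\log g_t\,dR_t=\Phi(R_t)\le-\kappa$. Using $r_t\le t$ and $y_+\le e^{sy}/s$, we get for every $u>0$
\[
b\le\int(-\kappa+b-\log g_t)_+\,dR_t\le\int_{B_t}\log\frac1{g_t}\,dR_t
\le ut\,P(B_t)+\frac{te^{-su}}{s}\int g_t^{-s}\,dP .
\]
Taking $u=(2/s)\log t$ shows that $P(B_t)\ge C^{-1}/(t\log t)$ for large $t$, with $C$ independent of $t$.

If $t$ is fast, then on $B_t$ we have $g_t\le e^{-b}\delta_t$, and hence $n=\delta_t$ by \eqref{eq:n}. So
$H_t\ge(1-e^{-b/2})^2\,\delta_t\,P(B_t)$. It follows that $\sum_{T\le t<AT}H_t$ is at least a constant times $1/\log T$.
Summing over $T=A^j$ gives $\sum_tH_t=\infty$, which contradicts \eqref{eq:confine}.
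\end{proof}

\begin{proof}[Proof of Theorem \ref{th:incons}]
If $P\in\G$, then $R_t=Q_t=M_t=P$ for all $t$. Conversely, assume that $M_t\to P$ weakly. We check the hypotheses of
Lemma~\ref{le:level} and show that $\lambda_t\to1$. The lemma then gives $\KL{P}{\G}=0$, so that $P=Q_1\in\G$.

In case (a), $Q_t$ is the Gaussian with the mean and covariance of $R_t$. By \eqref{eq:confine}, $\KL{Q_t}{Q^\circ}$ is bounded.
So the $Q_t$ have bounded means, and the eigenvalues of their covariances are bounded away from $0$ and $\infty$. Since
$p\le q^\circ/c(Q^\circ)$, the integrals $\int g_t^{-s}\,dP=\int p^{1+s}q_t^{-s}\,dx$ are bounded if $s$ is small enough.

The densities of the $M_t$ are uniformly bounded, uniformly Lipschitz, and uniformly bounded below on each ball. By the
Arzel\`a--Ascoli theorem and weak convergence, they converge locally uniformly to a positive continuous version of $p$. Thus $m_t\to1$
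uniformly on balls. The $R_t$ have bounded second moments, so some ball $B$ has $R_t(B)>0$ for all $t$. Then $z_t$ is positive somewhere in
$B$, and
\[
1\ge\lambda_t\ge(1-1/t)\inf_Bm_{t-1}\to1 .
\]

In case (b), the likelihood has a maximizer by compactness, and all the ratios $g_Q$ are bounded above and below by common positive
constants. The $m_t$ are equicontinuous, so weak convergence and full support give $m_t\to1$ uniformly. The last display then holds with
$B=\X$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gauss}}
\label{app:gauss}

Here $\Gb=\G$, and $Q_t$ has the mean and covariance of $R_t$. We measure distances between Gaussians by the Euclidean distance between
these parameters.

\begin{proof}[Proof of (i)]
The constants in this part do not depend on $\sigma\le1/2$. For $Q^\circ=\N(0,I)$ we have $p\le C\sigma^{-d}q^\circ$, so that
$\log(1/c(Q^\circ))\le d\log(1/\sigma)+C$. The differential entropy of $P$ satisfies
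$\mathrm{Ent}(P)\le\log k+\frac d2\log(2\pi e\sigma^2)$. The covariance of $Q_1$ dominates the covariance of the centers, which is
positive definite. Hence
\[
\KL{P}{\G}=\mathrm{Ent}(Q_1)-\mathrm{Ent}(P)\ge d\log(1/\sigma)-C .
\]
The terms $d\log(1/\sigma)$ cancel in \eqref{eq:confine}, and we obtain
\begin{equation}\label{eq:sum}
\sup_t\KL{Q_t}{Q^\circ}\le C,\qquad\sum_tH_t\le C .
\end{equation}
So all the $Q_t$ lie in a compact set $\K\subset\G$ that does not depend on $\sigma$. Any mixture $M$ of them has density at most $C$, and
$\KL{P}{M}\ge-\mathrm{Ent}(P)-\log C$.
\end{proof}

For part (ii) we need to know the shape of $R_t$. Let $B_i$ be the closed ball around $a_i$ of radius
$\rho:=\frac13\min_{i\ne j}|a_i-a_j|$.

\begin{lemma}\label{le:wells}
For small enough $\sigma$ and all $Q\in\K$, the function $g_Q$ is at most $1$ at the centers and at least $2$ outside the interiors of
the balls $B_i$. It is strongly convex on each $B_i$, uniformly over $Q\in\K$.
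\end{lemma}
\begin{proof}
We have $g_Q(a_i)\le C\sigma^d$. At a point whose distance to the nearest center is $u\ge\rho$, we have
$g_Q\ge C^{-1}\sigma^d\exp\bigl(u^2/(2\sigma^2)-Cu^2\bigr)$. This proves the first two claims. Next,
\[
-\nabla^2\log p(x)=\sigma^{-2}I-\sigma^{-4}\Cov(a\mid x),
\]
where $a$ is the center of the mode that produced $x$. On $B_i$ the posterior probability of $a\ne a_i$ is at most
$Ce^{-3\rho^2/(2\sigma^2)}$. Also $\nabla^2\log q\succeq-CI$. So $\nabla^2\log g_Q\succeq I$ on $B_i$ for small $\sigma$, and hence
$\nabla^2g_Q\succeq g_QI$ there. For fixed $\sigma$, $g_Q(x)$ is bounded below on the compact set $\K\times B_i$.
\end{proof}

We now fix such a $\sigma$. Until the end of the proof of (ii), constants may depend on $\sigma$ but not on $t$. On the balls, $p$ is bounded
above and below, and $g_Q(x)$ is smooth in $(Q,x)$. Let $L$ be an upper bound for $g_Q$ on the balls, over all $Q\in\K$.

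Let $t\ge2$. Outside the interiors of the balls we have $S_{t-1}\ge2(t-1)\ge\ell_t$, so $r_t$ vanishes there. On $B_i$, the Hessian of
$S_{t-1}$ lies between $C^{-1}tI$ and $CtI$, and $S_{t-1}$ has a unique minimizer $x_i(t)$, which is an interior point. Since
$\nabla S_t(x_i(t))=\nabla g_t(x_i(t))$ is bounded,
\begin{equation}\label{eq:slowx}
|x_i(t+1)-x_i(t)|\le C/t .
\end{equation}
Put $w_i(t):=R_t(B_i)$ and $\varepsilon_t:=t^{-1/(d+2)}$.

\begin{lemma}\label{le:shape}
On $B_i$, the function $r_t$ vanishes at distance more than $C\varepsilon_t$ from $x_i(t)$, and $r_t\le Ct\varepsilon_t^2$. The weights
$w_i(t)$ and the parameters of $Q_t$ change by at most $C\varepsilon_t^d$ from $t$ to $t+1$. Moreover, for each $\eta>0$ there is $C_\eta$
such that, if $t$ is large and $w_i(t)\ge\eta$, then
\begin{equation}\label{eq:diss}
H_t\ \ge\ C_\eta^{-1}\varepsilon_t^d\Bigl(\bigl(g_t(x_i(t))-\delta_t\bigr)^2+\varepsilon_t^2\,|\nabla g_t(x_i(t))|^2\Bigr)
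-C_\eta\,\varepsilon_t^{d+4}.
\end{equation}
\end{lemma}
\begin{proof}
Write $x_i=x_i(t)$ and $h:=r_t(x_i)$. The bounds on the Hessian give, on $B_i$,
\[
\bigl(h-Ct|x-x_i|^2\bigr)_+\le r_t(x)\le\bigl(h-C^{-1}t|x-x_i|^2\bigr)_+ .
\]
Since $r_t$ vanishes on the boundary of $B_i$, the function on the left is supported in $B_i$. By integration, $w_i(t)$ is within constant
factors of $h^{1+d/2}t^{-d/2}$. So $h$ is within constant factors of $w_i(t)^{2/(d+2)}\,t\varepsilon_t^2$, which proves the first claim.

Since $n\ge0$ in Lemma~\ref{le:step}, we have $r_t-r_{t+1}\le g_t$. Hence
$\|R_{t+1}-R_t\|\le2L\,P(r_t>0)\le C\varepsilon_t^d$. Both distributions are supported in the balls, so their means and covariances differ
by at most $C\varepsilon_t^d$ as well.

Now let $w_i(t)\ge\eta$. Since $t\varepsilon_t^2\to\infty$, for large $t$ we have $r_t\ge L\ge g_t$ on a ball $U$ around $x_i$ whose radius
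is $\varepsilon_t$ times a positive constant depending on $\eta$. By \eqref{eq:n}, $n=\delta_t$ on $U$. Also $\delta_t\le L$, because
otherwise $r_{t+1}>r_t$ on $\{r_t>0\}$, although both have integral one. Therefore
\[
H_t\ge\frac1{4L}\int_U(g_t-\delta_t)^2\,dP .
\]
On $U$ we have $g_t(x)-\delta_t=g_t(x_i)-\delta_t+\nabla g_t(x_i)^\top(x-x_i)+O(\varepsilon_t^2)$. The constant and the linear term are
orthogonal with respect to Lebesgue measure on $U$. Since $p$ is bounded below and $(u+v)^2\ge u^2/2-v^2$, we obtain \eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of (ii)]
The weights $w_i$ move on the time scale $\varepsilon_t^{-d}$, and the locations $x_i$ on the much longer scale $t$. We treat the two in turn.

\emph{Step 1: the values of $g_t$ become equal.}
We claim that, for each $\eta>0$ and all large $t$,
\[
w_i(t)\ge\eta\ \text{ and }\ w_j(t)\ge\eta\quad\Longrightarrow\quad|g_t(x_i(t))-g_t(x_j(t))|\le\eta .
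\]
Suppose that this fails at a large time $t$. Consider the times $s\in[t,t+\theta\varepsilon_t^{-d}]$, where $\theta>0$ is small and
independent of $t$. This window has length $o(t)$. By Lemma~\ref{le:shape} and \eqref{eq:slowx}, within it the weights and the parameters of
$Q_s$ move by at most $C\theta$, and the locations move by $o(1)$. If $\theta$ is small enough, both weights and the difference of the two
values stay above $\eta/2$. One of the two values is then at distance at least $\eta/4$ from $\delta_s$, so by \eqref{eq:diss} $H_s$ is at
least a constant times $\varepsilon_t^d$. The sum of $H_s$ over the window is thus bounded below by a positive constant. By \eqref{eq:sum},
this cannot happen for arbitrarily large $t$.

\emph{Step 2: the gradients are small most of the time.}
Let $J_\eta$ be the set of times $t$ at which some $i$ has both $w_i(t)\ge\eta$ and $|\nabla g_t(x_i(t))|\ge\eta$. For large $t\in J_\eta$,
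\eqref{eq:diss} bounds $H_t$ below by a constant times $\varepsilon_t^{d+2}=1/t$. Hence
\begin{equation}\label{eq:J}
\sum_{t\in J_\eta}\frac1t<\infty .
\end{equation}
In particular, infinitely many times lie outside $J_\eta$.

\emph{Step 3: limit points.}
Consider a sequence of times tending to infinity along which $Q_t\to Q$, $w_i(t)\to w_i$ and $x_i(t)\to x_i$ for all $i$. By compactness,
every sequence of times tending to infinity has such a subsequence. By Lemma~\ref{le:shape}, $R_t$ converges weakly to the distribution
$\hat R$ with mass $w_i$ at $x_i$, and $Q$ has the mean and covariance of $\hat R$. For a Gaussian $Q'$ the function $\log(q/q')$ is
quadratic, so $(Q,\hat R)$ satisfies \eqref{eq:cert} with equality. By Step~1, $g_Q$ is constant on $\supp\hat R$. Lemma~\ref{le:cert} gives
\begin{equation}\label{eq:limit}
Q=Q^Y\qquad\text{for some }Y\subseteq\{x_1,\dots,x_k\}.
\end{equation}
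Suppose in addition that $\nabla g_Q$ vanishes on $\supp\hat R$. By convexity, each point of this support then minimizes $g_Q$ over its
ball. So $Q=Q^{Y'}$, where $Y'$ is the union of the balls that meet $\supp\hat R$. The set $\mathcal F$ of limit points of this second kind
therefore has at most $2^k$ elements.

For every $\xi>0$ there is $\eta>0$ such that
\begin{equation}\label{eq:near}
\dist(Q_t,\mathcal F)<\xi\qquad\text{for all large }t\notin J_\eta .
\end{equation}
Otherwise there would be times $t_j\to\infty$ with $t_j\notin J_{1/j}$ and $\dist(Q_{t_j},\mathcal F)\ge\xi$. But a limit point along such a
sequence is of the second kind.

\emph{Step 4: convergence.}
Suppose that $\dist(Q_{t'},\mathcal F)\ge2\xi$ for some $\xi>0$ and infinitely many $t'$. For each such $t'$, let $t$ be the smallest time
such that $\dist(Q_s,\mathcal F)\ge\xi$ for all $s\in[t,t']$. By \eqref{eq:J} and \eqref{eq:near}, $t\to\infty$ as $t'\to\infty$, and
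eventually all times in $[t,t']$ belong to $J_\eta$. Then \eqref{eq:slowx} and \eqref{eq:J} show that the locations move by $o(1)$ during
$[t,t']$. Along a subsequence of these intervals, the locations therefore converge to fixed points $x_1,\dots,x_k$, uniformly over the interval.

The increments of $Q_s$ tend to zero, and $\dist(Q_{t-1},\mathcal F)<\xi$. So for each $u\in(\xi,2\xi)$ we can pick one time in each interval
such that $\dist(Q_s,\mathcal F)\to u$. By \eqref{eq:limit}, $u=\dist(Q^Y,\mathcal F)$ for some $Y\subseteq\{x_1,\dots,x_k\}$. This is
impossible, as there are finitely many such sets $Y$ and infinitely many $u$.

Thus $\dist(Q_t,\mathcal F)\to0$. Since $\mathcal F$ is finite and the increments tend to zero, $Q_t$ converges to some Gaussian $\hat Q$.
The convergence also holds in $L^1$, and it passes to the averages $M_t$.

\emph{Step 5: the limit is the envelope.}
If $w_i(t)>0$, then for every $y$ in the balls,
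\[
S_{t-1}(x_i(t))<\ell_t\le S_{t-1}(y)+r_t(y)\le S_{t-1}(y)+Ct\varepsilon_t^2 .
\]
Divide by $t$, and note that $S_{t-1}/t\to g_{\hat Q}$ uniformly on the balls. It follows that any limit $\hat R$ from Step~3 is concentrated
on the minimizers of $g_{\hat Q}$ over the union of the balls. By Lemma~\ref{le:wells} these are its minimizers over $\RR^d$, and
Lemma~\ref{le:cert} shows that $\hat Q$ is the envelope.
\end{proof}

\begin{proof}[Proof of (iii)]
For $Q=\N(b,\Sigma)$,
\[
\log\min_iq(a_i)=\text{const}-\tfrac12\log\det\Sigma-\tfrac12\max_i\,(a_i-b)^\top\Sigma^{-1}(a_i-b).
\]
Among the multiples of $\Sigma$, this is largest exactly when the last maximum equals $d$. Subject to that constraint, it is largest when
$\det\Sigma$ is smallest. The enclosing ellipsoid of least volume exists and is unique \cite{todd}, so the Gaussian $Q^\ast$ described in
(iii) is the unique maximizer of $\min_iq(a_i)$.

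Let $\K':=\K\cup\{Q^\ast\}$. For $Q\in\K'$ and $\pi_i=1/k$ we have
\[
\frac{k(2\pi\sigma^2)^{d/2}}{c(Q)}=\sup_x\sum_{i=1}^k\frac{e^{-|x-a_i|^2/(2\sigma^2)}}{q(x)} .
\]
As $\sigma\to0$, the $i$-th term tends to zero uniformly on $\{|x-a_i|>\sqrt\sigma\}$. It is at most $(1+o(1))/q(a_i)$ elsewhere, and it
equals $1/q(a_i)$ at $a_i$. So the right-hand side converges to $1/\min_iq(a_i)$, uniformly on $\K'$. By (ii) the envelope lies in $\K$, and it
minimizes the left-hand side. Each of its limit points as $\sigma\to0$ therefore maximizes $\min_iq(a_i)$ over $\K'$, and must equal $Q^\ast$.
\end{proof}

\end{document}
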